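# Online Robust Regression When the Adversary Chooses the Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Pesme and Flammarion showed that averaged SGD on the $\ell_1$ loss solves Gaussian linear regression at rate $\tilde O(1/n)$ when a proportion $\eta<1$ of the responses carries oblivious outliers. Their outliers arrive at random times, whereas the oblivious adversary of the offline literature also picks their positions. We determine what this freedom costs online.

Let $\frac1{m+1}<\eta<\frac1m$. With bounded step sizes and averaging weights fixed in advance, the best prediction error of SGD is $\Theta(n^{-m/(m+2)})$ in the worst case over the covariance. For a single known covariance and steps below a suitable constant, it is $\Theta((\ln^{(m)}n)^2/n)$, where $\ln^{(m)}$ is the $m$-fold iterated logarithm.

A change of averaging rule removes the whole loss. We run constant-step SGD on dithered responses and average only the iterates whose next residual is small. This gives the error $O\big((\sigma^2d+R^2\|\theta_0-\theta^*\|^2)/((1-\eta)^2n)\big)$, where $\sigma^2$ is the noise variance and $R^2$ bounds the trace of the covariance. The method makes one pass and uses $O(d)$ memory. Its guarantee is free of the conditioning and holds even if the adversary watches the iterates.

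## 1 Introduction

Linear regression can survive the corruption of almost all of its responses, provided that the corruptions are chosen without looking at the features. In the offline version of this *oblivious* model, an adversary fixes a vector $b\in\mathbb R^n$ with at most $\eta n$ non-zero entries, which is added to the responses. The parameter can then be estimated at the parametric rate for every $\eta<1$ [7, 17].

Pesme and Flammarion [14] brought the model online. They proved that SGD on the $\ell_1$ loss, with steps $\gamma_0/\sqrt t$ and Polyak–Ruppert averaging, has error $\tilde O(1/((1-\eta)^2n))$. They assume that the corruptions are i.i.d.

Offline this assumption costs little, because a stored sample can be shuffled. A stream cannot be shuffled in small memory, and a failing sensor or a click-fraud campaign produces its outliers in bursts. This leads to the following question:

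> *What can SGD achieve when the oblivious adversary decides when the outliers arrive?*

We give two answers.

**a) Methods fixed in advance lose the $1/n$ rate.** One burst makes the algorithm of [14] inconsistent. Better schedules exist, and we find the optimal rate over bounded schedules and all averaging weights. Its exponent is a step function of the outlier proportion:

| Outlier proportion | Worst covariance | One known covariance |
|---|---|---|
| $1/2<\eta<1$ | $n^{-1/3}$ | $(\ln n)^2/n$ |
| $1/3<\eta<1/2$ | $n^{-1/2}$ | $(\ln\ln n)^2/n$ |
| $1/4<\eta<1/3$ | $n^{-3/5}$ | $(\ln\ln\ln n)^2/n$ |

**b) Selective averaging restores it.** We keep a constant step $\gamma$, and let an iterate enter the average only if it predicts the next response to within $\gamma R^2$. Every $\gamma>0$ then gives a $O(1/n)$ rate, uniformly in the conditioning and in the timing. A suitable $\gamma$ gives the optimal offline variance term. To our knowledge, this is the first one-pass algorithm with $O(d)$ memory that reaches the offline rate against an arbitrary oblivious vector $b$.

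Both answers start from an observation of [14]: with Gaussian features, outliers change the length of the mean update but not its direction. The adversary therefore controls the clock of the recursion. A method fixed in advance cannot read this clock, while the number of small residuals estimates it without bias.

Section 2 gives the model and Section 3 studies the clock. The theorems are stated in Section 4 and their proofs are outlined in Section 5. The Appendix contains complete proofs.

### 1.1 Related work

**Oblivious regression with stored data.** Consistent estimators were obtained in [18, 3, 17]. D'Orsi, Novikov and Steurer [7] proved that the Huber estimator has the optimal squared error $O(d/(\alpha^2n))$ when a fraction $\alpha$ of the noise entries is bounded by one. These estimators work on the stored sample. If the outliers may depend on the current feature, the minimax rate becomes logarithmic [6].

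**Streaming robust regression.** The closest work is [14]. Later analyses of SGD for robust and quantile losses give high-probability bounds, constant-step theory and distributional results [16, 20, 19], but do not let an adversary place the outliers. In [5, 12] the values of the outliers may be chosen adaptively, while their positions are random. Arbitrary positions are allowed in robust online convex optimisation [8]. There the regret grows linearly with the number of outliers, which does not give consistency at a fixed $\eta$.

**Averaging and step sizes.** Polyak–Ruppert averaging is asymptotically efficient for stationary data [15]. For least squares, a constant step gives a $O(1/n)$ bound free of the conditioning [2], and our Theorem 2 has the same form. The schedules that attain Theorem 1 are variants of step decay [9] with only $m$ stages.

**Earlier ideas that we use.** The formula for the mean update is Lemma 2 of [14]. Its analogue for clipped residuals, where the scalar factor is the probability of not clipping, appears in [13]. Weighting past iterates by curvature is familiar from second-order online methods, which store a $d\times d$ matrix [11]. The energy inequality for the sign algorithm is classical [10]. Our lower bound uses a version of the reflection principle.

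## 2 Problem formulation

At rounds $t=1,\dots,n$ we observe $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ with
$$y_t=\langle x_t,\theta^*\rangle+\varepsilon_t+b_t .\tag{A.1}$$
Starting from a deterministic $\theta_0$, we run
$$r_t=y_t-\langle x_t,\theta_{t-1}\rangle,\qquad g_t=\operatorname{sgn}(r_t+\tau U_t)\,x_t,\qquad \theta_t=\theta_{t-1}+\gamma_tg_t .\tag{1}$$
The steps $\gamma_t\ge0$ and the dither level $\tau\ge0$ are deterministic, and $U_t$ is uniform on $[-1,1]$. For $\tau=0$ this is the recursion of [14]. For $\tau>0$ it is the same recursion applied to the responses $y_t+\tau U_t$.

Let $\mathcal F_t$ be the history up to round $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Our assumptions are as follows.

- **(A.2) Gaussian data.** $x_t\sim\mathcal N(0,H)$ and $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. The smallest eigenvalue of $H$ is $\mu>0$, and $\operatorname{tr}H\le R^2$.
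- **(A.3) The adversary does not see the current sample.** The variables $x_t,\varepsilon_t,U_t$ are mutually independent, and jointly independent of $(\mathcal F_{t-1},b_t)$.
- **(A.4) Global budget.** Let $\kappa_t=\mathbb E_{t-1}\exp(-b_t^2/2\sigma^2)$. For some deterministic $\alpha\in(0,1]$, we have $\sum_{t\le n}\kappa_t\ge\alpha n$ almost surely.

For i.i.d. outliers we can take $\alpha=1-\tilde\eta$, where $\tilde\eta$ is the effective outlier proportion of [14]. For a fixed vector $b$ with at most $\eta n$ non-zero entries we can take $\alpha=1-\eta$. The assumptions also cover an adversary who knows $\theta^*$ and chooses each $b_t$ after inspecting all past data and iterates.

We write $\|v\|_A^2=\langle v,Av\rangle$ and
$$\delta_t=\theta_t-\theta^*,\qquad D=\|\delta_0\|,\qquad z_t=\|\delta_{t-1}\|_H,\qquad [Z]_q=(\mathbb E|Z|^q)^{1/q}.$$
Constants $c_q$ depend only on $q$. All constants may change from line to line.

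## 3 Gaussian smoothing and the clock of the recursion

We first describe the mean update.

**Lemma 1.** *Under (A.1–A.3), $\mathbb E_{t-1}g_t=-a_tH\delta_{t-1}$ for an $\mathcal F_{t-1}$-measurable scalar $a_t$ such that*
$$\frac23\,\frac{\kappa_t}{\sqrt{(\sigma+\tau)^2+z_t^2}}\le a_t\le\frac1\sigma .$$
*If $\tau>0$, then $\tau a_t=\mathbb P(|r_t|\le\tau\mid\mathcal F_{t-1})$.*

On average, then, the recursion takes least-squares gradient steps of size $\gamma_ta_t$. We call $\sum_t\gamma_ta_t$ its *clock*. During a burst of large outliers the clock stops but the iterates keep moving: they perform a Gaussian random walk. The last statement of the lemma is the reason for the dither, since it makes each tick of the clock proportional to the probability of an observable event.

The clock also slows down far from $\theta^*$, so a burst affects the clean rounds that follow it. The next lemma limits this effect.

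**Lemma 2.** *Assume (A.1–A.3). Consider rounds $i+1,\dots,i+N$ on which the step equals $\gamma>0$ and $\sum\kappa_t\ge k>0$ almost surely. Let $T=\gamma\sum a_t$ be the clock of these rounds. For every $q\ge2$,*
$$[1/T]_q\le c_q\left(\frac{\sigma+\tau}{\gamma k}+\frac{[\|\delta_i\|^2]_q+N\gamma^2R^2}{(\gamma k)^2}\right).$$

Neither the order of the rounds nor $\mu$ appears in this bound.

## 4 Convergence guarantees

### 4.1 Step sizes and weights fixed in advance

Consider first the algorithm of [14], for which $\tau=0$, $\gamma_t=\gamma_0/\sqrt t$ and $\bar\theta_n=\frac1n\sum_{t<n}\theta_t$. Let the last $k$ corruptions tend to $+\infty$. Then $g_t=x_t$ on these rounds, and conditioning on the earlier rounds gives
$$\mathbb E\|\bar\theta_n-\theta^*\|_H^2\ \ge\ \operatorname{tr}H\sum_{t>n-k}\gamma_t^2\Big(\frac{n-t}n\Big)^2\ \ge\ \gamma_0^2\operatorname{tr}H\,\frac{(k-1)^3}{3n^3}.$$
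For $k=\lfloor\eta n\rfloor$ the error does not tend to zero.

We now optimise over the design of the method. Fix $d\ge1$, $\eta\in(0,1)$ and $\bar\gamma>0$, and normalise $\sigma=1$. A *predetermined method* consists of a level $\tau\ge0$, steps $\gamma_1,\dots,\gamma_n\in[0,\bar\gamma]$, and weights $\omega_0,\dots,\omega_n\ge0$ with sum one. The steps need not be monotone. For a set $\mathcal H$ of covariances, let
$$\mathcal R_n(\mathcal H)=\inf_{\tau,(\gamma_t),(\omega_t)}\ \ \sup_{\substack{H\in\mathcal H,\ \|\theta_0-\theta^*\|\le1\\ b\in\mathbb R^n,\ \|b\|_0\le\eta n}}\ \mathbb E\Big\|\sum_{t=0}^n\omega_t\theta_t-\theta^*\Big\|_H^2 .$$
The method may depend on $n$, $\eta$ and $\mathcal H$. The vector $b$ is deterministic, so this adversary is fully oblivious.

**Theorem 1.** *Let $m\ge1$ be an integer with $\frac1{m+1}<\eta<\frac1m$, and put $\beta=\frac12\big(\eta-\frac1{m+1}\big)$. As $n\to\infty$:*

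*(a) Over all covariances bounded by the identity,*
$$\mathcal R_n(\{H:0\prec H\preceq I\})=\Theta\big(n^{-m/(m+2)}\big).$$

*(b) For each fixed $H$ with $\mu\bar\gamma\le\beta$,*
$$\mathcal R_n(\{H\})=\Theta\big((\ln^{(m)}n)^2/n\big).$$

*The constants depend on $\eta,d,\bar\gamma$, and in (b) on $H$. Both rates are attained with $\tau=0$ by the last iterate of a schedule with $m$ stages of equal length. The step in stage $k$ is $n^{-(k+1)/(m+2)}$ for (a), and a constant multiple of $(\ln^{(k)}n)/n$ for (b).*

The integer $m$ is the largest number of equal stages such that the adversary cannot erase one of them. The upper bounds use only that each stage has $\sum\kappa_t\ge cn$. For i.i.d. outliers this holds with any fixed number of stages, so the exponent in (a) is due to the timing.

Part (b) applies when $H$ is a multiple of the identity. Whitening the features therefore does not bring back the $O(1/n)$ rate. At the boundary values $\eta=1/m$, our proofs give the lower bounds with $m$ and the upper bounds with $m-1$.

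### 4.2 Selective averaging

Run (1) with a constant step $\gamma$ and with $\tau=\gamma R^2$. Output
$$\hat\theta_n=\frac{\theta_0+\sum_{t=1}^nw_t\,\theta_{t-1}}{1+\sum_{t=1}^nw_t},\qquad w_t=\mathbf 1\{|r_t|\le\tau\}.\tag{2}$$
This needs two vectors and a counter. Apart from the bound $R^2$, the step is the only parameter.

**Theorem 2.** *Assume (A.1–A.4). For $\gamma>0$ and $n\ge1$, put*
$$s=\sigma+\frac{\gamma R^2}{\alpha}+\frac{D^2}{\gamma\alpha n}.$$
*There is a universal constant $C$ such that*
$$\mathbb E\|\hat\theta_n-\theta^*\|_H^2\le C\,\frac{s^2d}{\alpha^2n}+C\min\Big\{\frac{sD^2}{\gamma\alpha n},\ \frac{s^2D^2}{\mu(\gamma\alpha n)^2}\Big\}.$$

Three choices of step are of interest.

**An arbitrary constant step.** For fixed $\gamma$ and $\alpha$ the bound is $O(1/n)$, uniformly in $\mu$, and the horizon need not be known. When $\gamma\le\bar\gamma$, the iterates are among those covered by Theorem 1. The gap between $n^{-m/(m+2)}$ and $1/n$ is thus closed by changing the weights alone.

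**A tuned step.** Take $\gamma=\alpha\sigma/R^2$. For $n\ge R^2D^2/(\alpha\sigma)^2$ we have $s\le3\sigma$, and
$$\mathbb E\|\hat\theta_n-\theta^*\|_H^2\le C\,\frac{\sigma^2d+R^2D^2}{\alpha^2n}.$$
Even for i.i.d. outliers, the bound of [14] has logarithmic factors, a bias term in $D^4$ and a remainder in $\mu^{-2}n^{-3/2}$. None of these appears here.

**A step that ignores $\sigma$ and $\alpha$.** Take $\gamma=\gamma_0n^{-1/4}$ with any $\gamma_0>0$. For a fixed problem, the bound becomes
$$C\,\frac{\sigma^2d}{\alpha^2n}+O(n^{-3/2}).$$

The variance term cannot be improved under (A.4), by the argument of [7]. Indeed, i.i.d. corruptions $b_t\sim\mathcal N(0,\sigma^2(\alpha^{-2}-1))$ have $\kappa_t=\alpha$. They produce an ordinary Gaussian linear model with noise variance $\sigma^2/\alpha^2$.

The dither can also be integrated out. Theorem 2 and its proof remain valid if the sign in (1) is replaced by its mean over $U_t$, which is $r_t/\tau$ clipped to $[-1,1]$. This gives a deterministic truncated $\ell_1$ step, in the spirit of [1]. The rule (2) then averages over the rounds at which the step was shortened.

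## 5 Sketch of proof

**Lower bounds.** Cut the stream into $m+1$ windows, any one of which the adversary can erase. An *attack on a set $I$* puts $b_t=+\infty$, meaning $g_t=x_t$, for every $t\in I$. It does the same at each other round independently with probability $\beta$, and leaves the remaining rounds clean.

We must rule out that later iterates cancel, inside the average, the noise injected during $I$. The scattered outliers serve this purpose: they force all correlations between iterates to be non-negative.

**Lemma 3.** *Let $\sigma=1$ and $0<\beta\le\frac12$, and consider an attack on $I$. Let $e$ be a unit eigenvector of $H$ whose eigenvalue $\lambda$ satisfies $\gamma_t\lambda\le\beta$ for all $t$. Put $u_t=\langle e,\delta_t\rangle$. For every $i$ and all non-negative weights,*
$$\Big[\sum_{t=0}^n\omega_tu_t\Big]_2\ \ge\ [u_i]_2\sum_{t\ge i}\omega_t\exp\Big(-2\lambda\sum_{i<l\le t,\ l\notin I}\gamma_l\Big).$$

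Suppose a method has risk $L^2/n$, and its steps sum to $G$ between the end of a window and the iterates it relies on. A direction with eigenvalue about $1/(1+G)$ retains the noise of that window. The steps inside the window can then sum to at most $O(L(1+G))$.

Going backwards through $m$ windows, the total step after the first window is $O(L^m)$. Erasing the first window now leaves a squared bias of order $L^{-m}$. Hence $L^2/n\gtrsim L^{-m}$, which is (a). With a single eigenvalue, the total step may grow exponentially from one window to the previous one, and this produces the iterated logarithm.

**Upper bounds for predetermined methods.** Each stage must remove the noise that a burst can leave at the end of the previous stage. Lemma 2 shows, by induction, that the clock of each stage runs long enough to do so.

**Selective averaging.** Theorem 2 rests on an exact identity. It replaces the Taylor expansion in the usual analysis of averaging.

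**Lemma 4.** *For the algorithm (2), the process $M_t=\sum_{i\le t}(\gamma g_i+R^{-2}w_iH\delta_{i-1})$ is a martingale. With $W_n=\sum_{t\le n}w_t$,*
$$\frac{1+W_n}{R^2}\,H(\hat\theta_n-\theta^*)=M_n-(\delta_n-\delta_0)+\frac{H\delta_0}{R^2}.$$

*Proof.* Lemma 1 gives $\mathbb E_{t-1}w_t=R^2\gamma a_t$, so the increments are centred. The identity follows from $\sum_t\gamma g_t=\delta_n-\delta_0$. ∎

The scalar on the left is comparable to the clock, which Lemma 2 bounds from below. On the right, the martingale gives the variance term. The displacement $\delta_n-\delta_0$ gives the bias term once it is normalised by the running clock.

## 6 Conclusion

The arrival order of oblivious outliers is irrelevant to an offline estimator, but it determines the rate of SGD with predetermined steps and weights. That rate has the exponent $m/(m+2)$, where $m=\lfloor1/\eta\rfloor$, whenever $1/\eta$ is not an integer. One residual test in the averaging rule restores the offline rate.

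Our lower bounds assume bounded steps and non-negative weights, and they do not cover momentum. All the results use Gaussian features. For other designs the curvature is a matrix rather than a scalar multiple of $H$, and we do not know whether scalar weights suffice.

## Appendix A. Higher-order moment bounds

We use Burkholder's inequality [4] combined with Doob's. For martingale differences $\Delta_t$ in a Hilbert space and $q\ge2$,
$$\Big[\max_t\Big\|\sum_{i\le t}\Delta_i\Big\|\Big]_q\le c_q\Big[\Big(\sum_t\|\Delta_t\|^2\Big)^{1/2}\Big]_q .\tag{3}$$

Put $\zeta_t=g_t-\mathbb E_{t-1}g_t$, and let $A\succeq0$. We have $\|g_t\|_A\le\|x_t\|_A$. Also, $\|x_t\|_A^2$ is a non-negative combination of squared standard Gaussians, with total weight $\operatorname{tr}(AH)$. The inequalities of Minkowski and Jensen give
$$[\|x_t\|_A^2]_q+[\|\zeta_t\|_A^2]_q\le c_q\operatorname{tr}(AH).\tag{4}$$
In particular, the iterates have moments of all orders.

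**Lemma 5.** *Let $Y_t,A_t,B_t,V_t\ge0$ be adapted processes with moments of all orders. Suppose that*
$$Y_t\le Y_{t-1}+A_t-V_t+\Delta_t,\qquad \mathbb E_{t-1}\Delta_t=0,\qquad \Delta_t^2\le Y_{t-1}B_t .$$
*Then for $q\ge2$,*
$$\Big[\max_tY_t\Big]_q+\Big[\sum_tV_t\Big]_q\le c_q\Big([Y_0]_q+\Big[\sum_tA_t\Big]_q+\Big[\sum_tB_t\Big]_q\Big).$$

*Proof.* Let $Y^*=\max_tY_t$ and $S^*=\max_t|\sum_{i\le t}\Delta_i|$. Both $Y^*$ and $\sum V_t$ are at most $Y_0+\sum A_t+S^*$. By (3) and Young's inequality,
$$[S^*]_q\le c_q\Big[\Big(Y^*\sum B_t\Big)^{1/2}\Big]_q\le\tfrac12[Y^*]_q+c_q\Big[\sum B_t\Big]_q .$$
Absorbing $\frac12[Y^*]_q$ gives the bound on $Y^*$. The bound on $\sum V_t$ follows. ∎

Consider rounds $i+1,\dots,i+N$ with constant step $\gamma$, and put $\mathcal E=\gamma\sum a_tz_t^2$. Lemma 1 gives
$$\|\delta_t\|^2\le\|\delta_{t-1}\|^2+\gamma^2\|x_t\|^2-2\gamma a_tz_t^2+2\gamma\langle\zeta_t,\delta_{t-1}\rangle .$$
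We apply Lemma 5 with $B_t=4\gamma^2\|\zeta_t\|^2$ and use (4). This yields the energy bound
$$\Big[\max_{i\le t\le i+N}\|\delta_t\|^2\Big]_q+[\mathcal E]_q\le c_q\big([\|\delta_i\|^2]_q+N\gamma^2R^2\big).\tag{5}$$

## Appendix B. General results on the clock

**Proof of Lemma 1.** Let $\phi_\nu$ be the density of $\mathcal N(0,\nu^2)$, and put $\nu^2=\sigma^2+z_t^2$. Condition on $\mathcal F_{t-1}$, $b_t$ and $U_t$, and write $c=b_t+\tau U_t$.

The mean over $\varepsilon_t$ of $\operatorname{sgn}(c+\varepsilon_t-\langle x,\delta_{t-1}\rangle)$ is a smooth function of $x$. Its gradient is $-2\phi_\sigma(c-\langle x,\delta_{t-1}\rangle)\delta_{t-1}$. By Gaussian integration by parts, the conditional mean of $g_t$ is $-2\phi_\nu(c)H\delta_{t-1}$. Therefore
$$a_t=2\,\mathbb E_{t-1}\phi_\nu(b_t+\tau U_t)\le\sqrt{2/\pi}\,/\sigma .$$
If $\tau>0$, then
$$\tau a_t=\mathbb E_{t-1}\int_{-\tau}^\tau\phi_\nu(b_t+y)\,dy=\mathbb P(|r_t|\le\tau\mid\mathcal F_{t-1}).$$

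For the lower bound, note that
$$\phi_\nu(b+y)+\phi_\nu(b-y)=2\phi_\nu(y)\,e^{-b^2/2\nu^2}\cosh(by/\nu^2)\ge2\phi_\nu(y)\,e^{-b^2/2\sigma^2}.$$
Since $U_t$ is symmetric, $a_t\ge\kappa_t\cdot2\,\mathbb E_{t-1}\phi_\nu(\tau U_t)$. The second factor is $\sqrt{2/\pi}/\nu$ when $\tau=0$. Otherwise it is $\mathbb P(|Z|\le\tau/\nu)/\tau$, with $Z$ standard Gaussian.

By concavity, $\mathbb P(|Z|\le y)\ge\frac23\min(1,y)$. In both cases $a_t\ge\frac23\kappa_t/\max(\tau,\nu)$, which implies the claim. ∎

**Proof of Lemma 2.** By Lemma 1 and Cauchy–Schwarz,
$$\tfrac23\gamma k\le\gamma\sum_ta_t\sqrt{(\sigma+\tau)^2+z_t^2}\le\sqrt{T\big((\sigma+\tau)^2T+\mathcal E\big)} .$$
One of $(\sigma+\tau)^2T^2$ and $T\mathcal E$ is therefore at least $\frac29(\gamma k)^2$. Hence
$$\frac1T\le\frac{3(\sigma+\tau)}{\gamma k}+\frac{5\,\mathcal E}{(\gamma k)^2},$$
and (5) completes the proof. ∎

## Appendix C. Proof of Theorem 1

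### C.1 Proof of Lemma 3

Under the attack, $(\delta_t)$ is a time-inhomogeneous Markov chain. Let $P_t$ be its transition operator at round $t$.

Given $\delta_{t-1}=\delta$, the update $g_t$ equals $v$ either when $x_t=v$ and the sign is positive, or when $x_t=-v$ and the sign is negative. It therefore has density
$$2\varphi_H(v)\,F_t(-\langle v,\delta\rangle),$$
where $\varphi_H$ is the density of $\mathcal N(0,H)$. Here $F_t\equiv\frac12$ for $t\in I$. For $t\notin I$ we have $F_t=\frac\beta2+(1-\beta)F$, where $F$ is the distribution function of $\varepsilon_t+\tau U_t$. Since $F'\le\frac12$, in both cases
$$0\le(\ln F_t)'\le1/\beta .$$

For $\gamma_t>0$, the transition density is
$$p_t(\delta,\delta')=2\gamma_t^{-d}\,\varphi_H\Big(\frac{\delta'-\delta}{\gamma_t}\Big)\,F_t\Big(\frac{\|\delta\|^2-\langle\delta,\delta'\rangle}{\gamma_t}\Big).$$
Let $J$ be the reflection in $e^\perp$. It commutes with $H$, so $p_t(J\delta,J\delta')=p_t(\delta,\delta')$. If $u=\langle e,\delta\rangle$ and $u'=\langle e,\delta'\rangle$ are both positive, then
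$$\frac{p_t(\delta,\delta')}{p_t(\delta,J\delta')}\ge\exp\Big(\frac{2uu'}{\gamma_t^2\lambda}-\frac{2uu'}{\gamma_t\beta}\Big)\ge1.\tag{6}$$

Let $\mathcal C$ be the convex cone of measurable functions $h$ of at most linear growth such that $h\circ J=-h$ and $h\ge0$ on $\{\langle e,\cdot\rangle>0\}$. For $h\in\mathcal C$,
$$P_th(\delta)=\int_{u'>0}\big(p_t(\delta,\delta')-p_t(\delta,J\delta')\big)h(\delta')\,d\delta' .$$
By (6), $P_t\mathcal C\subset\mathcal C$. This is also true when $\gamma_t=0$, since $P_t$ is then the identity.

Let $h_0=\langle e,\cdot\rangle$. Outlier rounds have zero mean update, and Lemma 1 applies to the clean rounds. Thus $P_th_0=(1-\gamma_t\lambda a_t)h_0$, where $a_t\in[0,1]$ is a function of $\|\delta\|_H$ that vanishes for $t\in I$.

Put $\rho_t=1$ for $t\in I$, and $\rho_t=\exp(-2\gamma_t\lambda)$ otherwise. Since $\gamma_t\lambda\le\frac12$, we have $P_th_0-\rho_th_0\in\mathcal C$. By induction,
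$$P_{i+1}\cdots P_th_0-\rho_{i+1}\cdots\rho_t\,h_0\in\mathcal C .$$
As $h_0h\ge0$ for every $h\in\mathcal C$, it follows that
$$\mathbb E[u_iu_t]\ge\rho_{i+1}\cdots\rho_t\,\mathbb Eu_i^2\ge0\qquad(i\le t).$$
All the correlations are non-negative, so we may drop the indices $t<i$:
$$[u_i]_2\Big[\sum_t\omega_tu_t\Big]_2\ge\sum_t\omega_t\,\mathbb E[u_iu_t]\ge[u_i]_2^2\sum_{t\ge i}\omega_t\,\rho_{i+1}\cdots\rho_t .$$
This proves the lemma. ∎

### C.2 The lower bounds

Fix a predetermined method, and let $\mathcal R$ be its worst-case risk. Call $\lambda$ *admissible* in the following cases.

- In (a), $0<\lambda\le\lambda_0:=\min(1,\beta/\bar\gamma)$. We then take $H=\operatorname{diag}(\lambda,1,\dots,1)$.
- In (b), $\lambda=\mu$.

Let $e$ be a unit eigenvector for $\lambda$, and take $\delta_0=e$. Put $t_k=\lfloor kn/(m+1)\rfloor$ and $I_k=(t_k,t_{k+1}]$ for $k=0,\dots,m$.

**Reduction to attacks.** For a fixed set of at most $\eta n$ rounds, let the corruptions on that set tend to $+\infty$. Almost surely, the trajectory eventually coincides with the one in which $g_t=x_t$ on that set. By Fatou's lemma, this limiting trajectory also has risk at most $\mathcal R$.

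For $n\ge2/\beta$, Hoeffding's inequality shows that an attack on $I_k$ corrupts more than $\eta n$ rounds with probability at most $\exp(-\beta^2n/2)$. Whatever the corrupted set, $[u_t]_2\le1+n\bar\gamma\sqrt\lambda$. Consequently, for every such attack and every admissible $\lambda$,
$$\lambda\Big[\sum_t\omega_tu_t\Big]_2^2\le\mathcal R+Cn^2\exp(-\beta^2n/2)=:\frac{L^2}n .\tag{7}$$
It suffices to bound $L$ from below.

**Locating the weights.** For the purpose of counting weights, attach the index $0$ to $I_0$. Some window $I_\ell$ has weight at least $1/(m+1)$. Let $t^*$ be a weighted median of this window. Its indices $t\le t^*$ and its indices $t\ge t^*$ then each carry weight at least $\omega_*=1/(2m+2)$. Define
$$G_k=\sum_{t_k<t\le t^*}\gamma_t\quad(1\le k\le\ell),\qquad G_{\ell+1}=0 .$$

**Noise from a window.** For $1\le k\le\ell$, attack $I_k$ and put $i=\min(t_{k+1},t^*)$. On $(t_k,i]$ the increments of $u_t$ are independent centred Gaussians, independent of the past. Hence
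$$\mathbb Eu_i^2\ge\lambda\sum_{t_k<t\le i}\gamma_t^2\ge\frac{\lambda\,(G_k-G_{k+1})^2}n .$$
The sum on the right in Lemma 3 is at least $\omega_*\exp(-2\lambda G_{k+1})$. To see this, keep the indices $t\le t^*$ of $I_\ell$ if $k<\ell$, and the indices $t\ge t^*$ of $I_\ell$ if $k=\ell$. With (7) we obtain, for every admissible $\lambda$,
$$G_k\le G_{k+1}+\frac{L}{\omega_*\lambda}\exp(2\lambda G_{k+1}).\tag{8}$$

**Bias from the first window.** Attack $I_0$ and apply Lemma 3 with $i=0$, keeping the indices $t\le t^*$. Since $u_0=1$, for every admissible $\lambda$ we get
$$\frac{L^2}n\ge\omega_*^2\,\lambda\exp(-4\lambda G_1).\tag{9}$$
This includes the case $\ell=0$, where $G_1=0$.

**Part (a).** Take $\lambda=\lambda_0/(1+G_{k+1})$ in (8). This gives $1+G_k\le(1+CL)(1+G_{k+1})$, and so $1+G_1\le(1+CL)^m$. Taking $\lambda=\lambda_0/(1+G_1)$ in (9) gives
$$n\le CL^2(1+CL)^m .$$
Thus $L\ge cn^{1/(m+2)}$, and $\mathcal R\ge cn^{-m/(m+2)}$ for large $n$.

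**Part (b).** Put $v_k=A(1+L+G_k)$, where $A$ is a large constant depending only on $\mu$ and $m$. Then (8) gives $v_k\le\exp(v_{k+1})$ for $1\le k<\ell$, and (9) gives $n\le\exp(v_1)$.

Let $\ell'=\max(\ell,1)\le m$. We have $G_{\ell'}\le CL$: this is (8) with $k=\ell$ if $\ell\ge1$, and it is trivial if $\ell=0$. For large $n$,
$$\ln^{(m)}n\le\ln^{(\ell')}n\le v_{\ell'}\le C(1+L).$$
Hence $\mathcal R\ge c(\ln^{(m)}n)^2/n$. ∎

### C.3 The upper bounds

Take $\tau=0$ and put $n_k=\lfloor kn/m\rfloor$. Stage $k\in\{1,\dots,m\}$ consists of the rounds in $(n_{k-1},n_k]$. Denote its step by $\gamma_{(k)}$ and its clock by $T_{(k)}$.

Since $\eta<1/m$, for large $n$ each stage has at least $cn$ rounds with $b_t=0$. The steps below tend to zero, so for large $n$ they are at most $\min(\bar\gamma,1/\|H\|)$. In this subsection, constants may depend on $\eta$, $d$ and the moment order, and in (b) on $H$.

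**A pathwise bound.** Work in an eigenbasis of $H$, with eigenvalues $\lambda_j$. By Lemma 1,
$$\delta_t^j=(1-\gamma_ta_t\lambda_j)\,\delta_{t-1}^j+\gamma_t\zeta_t^j,$$
and the factors lie in $[0,1]$. Define
$$\Pi^j_{i,t}=\prod_{i<l\le t}(1-\gamma_la_l\lambda_j),\qquad X=\max_j\ \max_{0\le i<t\le n}\frac{\big|\sum_{i<l\le t}\zeta_l^j\big|}{\sqrt{n\lambda_j}} .$$
By (3) and (4), $[X]_q\le C$ for every $q$.

The products $\Pi^j_{i,t}$ are non-negative and non-decreasing in $i$. We unroll the recursion and apply Abel summation within each stage. For $t$ in stage $k$, this gives
$$|\delta_t^j|\le\Pi^j_{0,t}|\delta_0^j|+X\sqrt{n\lambda_j}\Big(\gamma_{(k)}+\sum_{1\le i<k}\gamma_{(i)}\Pi^j_{n_i,t}\Big).\tag{10}$$
Moreover,
$$\Pi^j_{n_i,n_k}\le\exp(-\lambda_jT_{(i+1)})\qquad(0\le i<k).\tag{11}$$

**Part (a).** Let $L=n^{1/(m+2)}$ and $\gamma_{(k)}=L^{-(k+1)}$. Then
$$\gamma_{(k)}=L\gamma_{(k+1)},\qquad\gamma_{(k)}^2\le\gamma_{(k+1)},\qquad n\gamma_{(1)}=L^m,\qquad n\gamma_{(m)}=L .$$
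We show by induction on $k$ that
$$[1/T_{(k)}]_q\le\frac C{n\gamma_{(k)}}\quad\text{for every }q\ge2.\tag{12}$$
For $k=1$ this follows from Lemma 2, with $D\le1$ and $R^2=d$.

Suppose that (12) holds up to some $k<m$. By (10), (11) and $\lambda\exp(-2\lambda T)\le1/T$,
$$\|\delta_{n_k}\|^2\le C+CX^2\Big(n\gamma_{(k)}^2+\sum_{1\le i<k}\frac{n\gamma_{(i)}^2}{T_{(i+1)}}\Big).$$
Hölder's inequality and the induction hypothesis give
$$[\|\delta_{n_k}\|^2]_q\le C\Big(1+n\gamma_{(k)}^2+\sum_{1\le i<k}\frac{\gamma_{(i)}^2}{\gamma_{(i+1)}}\Big)\le Cn\gamma_{(k+1)} .$$
Lemma 2, applied to stage $k+1$, now gives (12) for that stage.

Finally, we use (10) and (11) at $t=n$, together with $\lambda^2\exp(-2\lambda T)\le1/T^2$:
$$\|\delta_n\|_H^2\le\frac C{T_{(1)}}+CX^2\Big(n\gamma_{(m)}^2+\sum_{1\le i<m}\frac{n\gamma_{(i)}^2}{T_{(i+1)}^2}\Big).$$
By (12), the expectation is at most $C(L^{-m}+L^2/n)=2Cn^{-m/(m+2)}$.

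**Part (b).** Let $\gamma_{(k)}=A(\ln^{(k)}n)/n$, with $A$ to be chosen. Consider the event $\{X\le n^{1/4}\}$. On this event and for large $n$, (10) gives $\|\delta_t\|\le2$ for all $t$. Lemma 1 then gives
$$T_{(k)}\ge c_1A\ln^{(k)}n,$$
where $c_1>0$ depends only on $\eta$ and $H$.

Choose $A=1/(c_1\mu)$. Then $\exp(-\mu T_{(k)})\le1/\ln^{(k-1)}n$, with the convention $\ln^{(0)}n=n$. On the same event, (10) and (11) yield
$$\|\delta_n\|\le\frac1n+CX\,\frac{\ln^{(m)}n}{\sqrt n}.$$
On the complement, (10) gives $\|\delta_n\|\le1+CX$. The moment bounds on $X$ show that $\mathbb E[(1+X)^2\mathbf 1\{X>n^{1/4}\}]=O(1/n)$. Hence $\mathbb E\|\delta_n\|_H^2\le C(\ln^{(m)}n)^2/n$. ∎

## Appendix D. Proof of Theorem 2

All constants in this section are universal. Put
$$T_t=\gamma\sum_{i\le t}a_i,\qquad\bar T=\frac{\gamma\alpha n}s,\qquad\mathcal B=\frac{n\gamma^2d}{\bar T^2}+\min\Big\{\frac{D^2}{\bar T},\frac{D^2}{\mu\bar T^2}\Big\}.$$
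We must show that the risk is at most $C\mathcal B$. The clock $T_t$ is non-decreasing and $\mathcal F_{t-1}$-measurable.

**The case $R^2\bar T<1$.** The output is a convex combination of iterates, so (5) bounds its risk by $C(R^2D^2+n\gamma^2R^4)$. In this case $R^2\le1/\bar T$, and also $R^2\le1/(R^2\bar T^2)\le1/(\mu\bar T^2)$. The risk is therefore at most $C\mathcal B$.

From now on we assume $R^2\bar T\ge1$. Since $\mu\le R^2$, this implies
$$\frac{D^2}{R^2\bar T^2}\le\mathcal B.\tag{13}$$

**Decomposition.** Define
$$\Lambda=\frac{R^2(\bar T+T_n)}{1+W_n},\qquad Y_t=\frac{\|\delta_t-\delta_0\|_{H^{-1}}^2}{(\bar T+T_t)^2}.$$
We take the $H^{-1}$-norm in Lemma 4 and use $\|\delta_0\|_H\le RD$. This gives
$$\|\hat\theta_n-\theta^*\|_H^2\le3\Lambda^2\Big(\frac{\|M_n\|_{H^{-1}}^2}{\bar T^2}+Y_n+\frac{D^2}{R^2\bar T^2}\Big).\tag{14}$$

**The normalisation.** Let $p_t=\mathbb E_{t-1}w_t=R^2\gamma a_t$. We have
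$$\mathbb E_{t-1}\exp(-w_t)=1-(1-e^{-1})p_t\le\exp(-p_t/2).$$
Hence $\mathbb E\exp(R^2T_n/2-W_n)\le1$.

Put $Q=R^2T_n/(1+W_n)$. For $y\ge0$, the event $Q>2+2y$ implies $R^2T_n/2-W_n>y$, so it has probability at most $e^{-y}$. Thus $[Q]_8\le C$.

Lemma 2, with $k=\alpha n$ and $\tau=\gamma R^2$, gives $[1/T_n]_8\le C/\bar T$. Since $\Lambda=Q(1+\bar T/T_n)$, we conclude that
$$[\Lambda]_4\le C.\tag{15}$$

**The martingale.** By (3) with $q=4$, and by (4),
$$[\|M_n\|_{H^{-1}}^2]_2\le Cn\gamma^2d+\frac C{R^4}\Big[\sum_tw_tz_t^2\Big]_2 .$$
With $\mathcal E=\gamma\sum_{t\le n}a_tz_t^2$, we can write
$$\sum_tw_tz_t^2=R^2\mathcal E+\sum_t(w_t-p_t)z_t^2 .$$
The last sum is a martingale. Its second moment is at most
$$\mathbb E\sum_tp_tz_t^4\le R^4\,\mathbb E\Big[\mathcal E\max_t\|\delta_t\|^2\Big].$$
By (5) and Cauchy–Schwarz, $[\sum_tw_tz_t^2]_2\le CR^2(D^2+n\gamma^2R^2)$. Together with (13), this gives
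$$[\|M_n\|_{H^{-1}}^2]_2\le C\Big(n\gamma^2d+\frac{D^2}{R^2}\Big)\le C\,\bar T^2\mathcal B.\tag{16}$$

**The displacement.** For every vector $\delta$ we have $-2\langle\delta,\delta-\delta_0\rangle\le D^2/2$. Lemma 1 therefore gives
$$\|\delta_t-\delta_0\|_{H^{-1}}^2\le\|\delta_{t-1}-\delta_0\|_{H^{-1}}^2+\gamma^2\|x_t\|_{H^{-1}}^2+\tfrac12\gamma a_tD^2+2\gamma\langle\zeta_t,H^{-1}(\delta_{t-1}-\delta_0)\rangle .$$
Divide by $(\bar T+T_t)^2$, which is non-decreasing and $\mathcal F_{t-1}$-measurable. Then $Y_t$ satisfies the hypotheses of Lemma 5 with $Y_0=0$, $V_t=0$ and
$$A_t=\frac{\gamma^2\|x_t\|_{H^{-1}}^2}{\bar T^2}+\frac{D^2(T_t-T_{t-1})}{2(\bar T+T_t)^2},\qquad B_t=\frac{4\gamma^2\|\zeta_t\|_{H^{-1}}^2}{\bar T^2}.$$
Comparison with an integral shows that $\sum_t(T_t-T_{t-1})/(\bar T+T_t)^2\le1/\bar T$. Hence
$$[Y_n]_2\le C\Big(\frac{n\gamma^2d}{\bar T^2}+\frac{D^2}{\bar T}\Big).$$

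For the other term in the minimum, apply Lemma 5 to $\|\delta_t\|_{H^{-1}}^2$. Its drift term $-2\gamma a_t\|\delta_{t-1}\|^2$ is non-positive, and $\|\delta_0\|_{H^{-1}}^2\le D^2/\mu$. This gives
$$[\|\delta_n-\delta_0\|_{H^{-1}}^2]_2\le C\Big(n\gamma^2d+\frac{D^2}\mu\Big).$$
The two estimates together show that
$$[Y_n]_2\le C\mathcal B.\tag{17}$$

Take expectations in (14) and apply Cauchy–Schwarz. By (13), (15), (16) and (17), we obtain $\mathbb E\|\hat\theta_n-\theta^*\|_H^2\le C\mathcal B$. ∎
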